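# The Cost of Computing Liquidity Exactly in Constrained Credit Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Credit networks model networks of payment channels, and their liquidity is the steady-state probability that a unit payment succeeds. Ramseyer, Goel and Mazières added node constraints, which limit each agent's total balance. For symmetric payment rates, treewidth $k$ and maximum weighted degree $S$, they stated a running time of roughly $2^{2k^2}S^{2k}$ for computing liquidity.

We determine how far this bound can be improved. Given a tree decomposition of width $k$, we compute liquidity exactly in time $k!\,(S+1)^k$, up to a factor polynomial in $S$ and the number of agents. Under the Strong Exponential Time Hypothesis, neither $k!$ nor $S^k$ can be replaced by its $(1-\varepsilon)$th power. The factorial is needed even when $S$ is constant, although unconstrained networks take only $2^{O(k)}$ time. We also prove an unconditional version of this gap for linear dynamic programs. Finally, with constraints on overlapping groups of at most three agents, even estimating liquidity is PSPACE-hard at constant treewidth.

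## 1 Introduction

Money placed in a payment channel cannot be used elsewhere. Before committing it, an agent would like to know how often her payments will go through. The answer depends on the whole network, since payments travel along paths and each one changes the balances available to the next.

The *credit network* is the standard model of this process. Dandekar et al. [5] showed that symmetric payment rates make the steady state uniform over the possible vectors of balances. These vectors are as numerous as the forests of the graph [11], and the liquidity between two agents is the probability that a random forest connects them [8]. Later work treats continuous payments [9] and multi-party channels [16].

Ramseyer, Goel and Mazières [17] introduced *node constraints*, which bound an agent's total position over all of her edges. These constraints express solvency guarantees and multi-party escrow contracts. They keep the steady state uniform, but they break the correspondence with forests.

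For a network with $n$ vertices, treewidth $k$ and maximum weighted degree $S$, Theorem 4.2 and Appendix B.2 of [17] give the running time $O(kn\,S^{2k}2^{2k(k+1)})$ for computing liquidity. The authors expect that this is not tight. To our knowledge, no better bound and no lower bound in terms of $k$ has appeared since.

There is reason to hope for a much better bound. Mannens and Nederlof [14] count forests in time $2^{O(k)}n^{O(1)}$, so liquidity without constraints takes time $2^{O(k)}(nS)^{O(1)}$. A forest description of constrained networks, which [17] leaves as future work, might have given the same for node constraints.

In this paper, we show that the correct dependence is $(kS)^{k}$, up to a factor $1+o(1)$ in the exponent, assuming the Strong Exponential Time Hypothesis (SETH). We prove four results.

1. Given a tree decomposition of width $k$, liquidity under node constraints can be computed exactly in time $k!\,(S+1)^k(nS)^{O(1)}$ (Theorem 3.2). The algorithm also corrects an overcount in the dynamic program of [17].
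2. Under SETH, the exponents of $k$ and $S$ are optimal, both separately and together (Theorem 4.1). This holds on graphs of pathwidth $k$ in which all constraints are upper bounds.
3. With no complexity assumption, a linear dynamic program that counts states needs at least $k!\lfloor S/60\rfloor^k$ table entries at a separator of size $k$, for $S\ge120$ (Theorem 4.3). This rules out a description by forests that respects separators.
4. With the group constraints of [17], it is PSPACE-hard to distinguish liquidity $0$ from liquidity at least $1/3$, even at constant treewidth (Theorem 4.4).

We borrow several ideas. Our table records the greedy vertices of a polymatroid [7], and is essentially the valuative invariant of Derksen and Fink [6]. Lower bounds for treewidth under SETH, and bounds of the form $2^{\Omega(k\log k)}$, go back to Lokshtanov, Marx and Saurabh [12, 13]. Bonamy et al. [2] store information in an ordering of a separator. Simulating negative weights modulo primes is due to Valiant [18], and Curticapean and Marx [3] use signed gadgets for tight counting bounds. The linearity of Minkowski addition on indicator functions is classical [1].

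The main new step in the lower bound is a way to store an ordering in a credit network of bounded degree and to query it repeatedly without disturbing it. Theorem 4.4 is a short reduction from a theorem of van der Zanden [19].

Section 2 gives the model, Section 3 the algorithm, and Section 4 the lower bounds. Proofs of the theorems are in the appendices.

## 2 The Credit Network Model

A *credit network* is a graph $G=(V,E)$ with $n$ vertices and positive integer edge capacities. Let $d(v)$ be the total capacity at $v$, and let $S=\max_v d(v)$.

A *configuration* splits the capacity of each edge into two nonnegative integer shares, one held by each endpoint. The *score* $x_v$ is the sum of the shares held by $v$. For $F\subseteq E$, let $Z(F)$ be the set of score vectors of configurations of the edges $F$. We write $e_v$ for a unit vector and $x(A)=\sum_{v\in A}x_v$.

A *node constraint* requires $x_v$ to lie in an interval $I_v$. A network is *capped* if all its constraints have the form $x_v\le\kappa_v$. This is the basic form of node constraint in [17], which also uses two-sided intervals. Our algorithm allows intervals, and our lower bounds for node constraints use only caps.

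The *states* of the network form the set
$$B=\{x\in Z(E): x_v\in I_v\text{ for all }v\}.$$
A payment from $a$ to $b$ moves one unit of share along each edge of a path from $a$ to $b$. It changes $x$ to $x-e_a+e_b$, and it is allowed only if the result satisfies the constraints.

### 2.1 Properties of Score Vectors

We use the following standard fact.

**Lemma 2.1 (Exchange).** *Let $x,x'\in Z(F)$ and $x_u>x'_u$. Then there is a vertex $w$ with $x_w<x'_w$ such that $x-e_u+e_w$ and $x'+e_u-e_w$ both lie in $Z(F)$.*

*Proof.* The difference between configurations for $x$ and $x'$ is an integer flow with net outflow $x_v-x'_v$ at each $v$. It contains a path from $u$ to a vertex $w$ with positive net inflow. Push one unit along this path in the first configuration, or back along it in the second. ∎

By this argument, $a$ can pay $b$ in state $x$ exactly when $x-e_a+e_b\in B$. It also shows that any state can reach any other through allowed payments.

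Throughout, payment rates are symmetric and positive for every pair. The steady state is then uniform on the reachable states [17, Theorem 3.3].

**Definition 2.2 (Liquidity).** For $B\ne\emptyset$, the liquidity from $a$ to $b$ is
$$L(a,b)=\frac{|\{x\in B: x-e_a+e_b\in B\}|}{|B|}.$$

We use tree and path decompositions as in [4]. The Exponential Time Hypothesis (ETH) implies that 3-SAT on $N$ variables has no $2^{o(N)}$ algorithm. SETH states that for every $\varepsilon>0$ there is an $r$ such that $r$-SAT has no $O(2^{(1-\varepsilon)N})$ algorithm.

## 3 Computing Liquidity with Node Constraints

### 3.1 Configurations and States

The difficulty in computing liquidity is that many configurations can have the same state.

**Example 3.1.** An unconstrained triangle with unit capacities has eight configurations and seven states, since the two cyclic configurations both have scores $(1,1,1)$. One agent can pay another in five configurations and in four states. The liquidity is $4/7$.

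As we read it, the dynamic program in [17, Appendix B.2] returns $5/8$ here. After one vertex is forgotten, the two cyclic configurations give different partial scores to the other two vertices. Their multiplicities are later added, and nothing records that they agreed on the forgotten vertex.

### 3.2 Graphs of Small Treewidth

To count each state once, fix the scores of the forgotten vertices and consider the *set* $P$ of partial score vectors still possible on the bag. There are too many such sets to use them as table indices.

Instead, for each ordering of the bag, we record only the lexicographically greatest point of $P$. We keep a separate table for each ordering and discard the information about which entries came from the same set. This suffices because every update is linear in each table that it reads.

**Theorem 3.2.** *Given a node-constrained credit network and a tree decomposition of width $k$, the number of states and the liquidity between any two vertices can be computed exactly in time $k!\,(S+1)^k\,(nS)^{O(1)}$.*

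*Proof.* See Appendix A. ∎

In particular, the statement of [17, Theorem 4.2] holds.

## 4 Lower Bounds

### 4.1 Running Time

When $S=O(k^\alpha)$, Theorem 3.2 gives time $k^{(1+\alpha+o(1))k}n^{O(1)}$. The next theorem matches this bound.

**Theorem 4.1.** *Consider the problem of computing liquidity exactly in a capped network, given with a path decomposition of width at most $k$. Assume SETH, and let $\varepsilon>0$.*

1. *For every rational $\alpha\ge0$, no algorithm solves all instances with $S\le120k^\alpha$ in time $k^{(1+\alpha-\varepsilon)k}\,n^{O(1)}$.*
2. *For every function $g$, no algorithm solves all instances in time $g(k)\,S^{(1-\varepsilon)k}(nS)^{O(1)}$.*

*Assuming only ETH, no algorithm solves all instances with $S\le120$ in time $2^{o(k\log k)}n^{O(1)}$.*

*Proof.* See Appendix B. ∎

We describe the idea here. The network has about $k$ long paths, which we call wires. The balance on a wire stores about $\log_2S$ bits. To obtain a further $\log_2k$ bits per wire, we store an ordering of the wires.

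Thread a chain of one-way unit credit lines through the wires in the chosen order. Inclusion–exclusion over these lines isolates the one outcome that needs all of them. Now add a large one-way line between two wires, anywhere later in the network. If it points backward along the chain, the signed count is unchanged. If it points forward, it is a shortcut, and the signed count cancels. Each such line therefore tests the relative order of two wires, and we may perform as many tests as we like.

The signs come from counting modulo a prime $p$. For $0<j<p$, the number of ways to share $j$ units among $p$ agents is divisible by $p$. A pool of capped agents can therefore erase unwanted scores from the count, and lowering one capacity produces a weight of $-1$.

### 4.2 Forests

The same construction gives a bound that needs no hypothesis.

**Definition 4.2 (Gluing rank).** A *part* is a network with $k$ labeled boundary vertices and weighted degrees at most $S$. A left part has node constraints only off the boundary, while a right part may have them anywhere. Form the matrix whose entry for a left part and a right part is the number of states when their boundaries are identified. Its rank over $\mathbb Q$ is $R(k,S)$.

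Suppose a dynamic program summarizes the left part by a table, and the final count is linear in this table for each right part. Then the table needs at least $R(k,S)$ entries.

**Theorem 4.3.** *For $k\ge1$ and $S\ge120$,*
$$k!\,\lfloor S/60\rfloor^k\;\le\;R(k,S)\;\le\;k!\,(S+1)^k.$$
*The lower bound holds already for capped parts.*

*Proof.* See Appendix C. ∎

The corresponding rank for counting forests is $2^{O(k)}$ [14]. Suppose that each capped part with $S\le120$ could be replaced by a linear combination of graphs with $k'$ boundary vertices, so that state counts became forest counts after gluing. Theorem 4.3 forces $k'=\Omega(k\log k)$. A forest description of this kind must therefore enlarge separators by an unbounded factor.

### 4.3 Group Limits

A *group constraint* bounds the total score of a set of agents. As in [17], liquidity is then measured over the states reachable from a given initial state. The *constraint graph* is the network with a clique added on each group.

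**Theorem 4.4.** *There is a constant $k_0$ for which the following problem is PSPACE-hard. The input is a network with unit capacities, constraints on possibly overlapping groups of size at most three, a constraint graph of treewidth at most $k_0$, an initial state, and two agents $a,b$. The task is to distinguish $L(a,b)=0$ from $L(a,b)\ge1/3$.*

*Proof.* See Appendix D. ∎

So unless P = PSPACE, Theorem 3.2 does not extend to group constraints with any dependence on $k$.

## 5 Cryptocurrency Applications and Future Work

In [17], a multi-party contract is a star whose center has a fixed score. Theorem 3.2 evaluates any combination of such contracts and bilateral channels that has small treewidth and moderate capacities. A designer can use it to compare candidate layouts exactly, without a bound on mixing time.

Theorem 4.1 concerns exact values only. Under node constraints, $B$ is the set of integer bases of a polymatroid, and the numerator of $L(a,b)$ is $|(B+e_a)\cap(B+e_b)|$. The randomized approximation scheme for common polymatroid bases announced in [15] therefore applies on every graph. Theorem 4.4 shows that the situation changes once overlapping groups are constrained.

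### 5.1 Future Work

The two bounds in Theorem 4.3 differ by a factor $2^{O(k)}$, and we have not optimized the constant $120$. We do not know whether the exponent in Theorem 4.1 persists for unit capacities and maximum degree three. Our hard networks also use many crossings, so planar networks might admit a faster algorithm.

## 6 Conclusion

Constraints preserve the uniform steady state of a credit network, but they make that steady state harder to evaluate. For bounded weighted degree, exact liquidity has single-exponential dependence on treewidth without constraints. With node constraints, the dependence is $k^{(1+o(1))k}$, and this is optimal under SETH. With small overlapping groups, the problem is PSPACE-hard at constant treewidth.

# Appendix

## A Proof of Theorem 3.2

For a finite nonempty $P\subset\mathbb Z^W$ and an ordering $\sigma$ of $W$, let $\operatorname{lex}_\sigma(P)$ be the lexicographically greatest point of $P$. Note that $\operatorname{lex}_\sigma(P+Q)=\operatorname{lex}_\sigma(P)+\operatorname{lex}_\sigma(Q)$.

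**Lemma A.1.** *Suppose $P$ has constant coordinate sum and the exchange property of Lemma 2.1. Let $v\in W$, and let $\sigma=(w_1,\dots,w_m)$ order $W\setminus\{v\}$. For $0\le i\le m$, obtain $\sigma^i$ by inserting $v$ after the first $i$ elements, and put $z^i=\operatorname{lex}_{\sigma^i}(P)$. Then*
$$z^i=z^{i-1}+\lambda_i(e_{w_i}-e_v)\qquad\text{for integers }\lambda_i\ge0.$$
*The lattice points on the polygonal path $z^0,\dots,z^m$ are exactly the $\sigma$-greatest points of the nonempty slices $\{z\in P:z_v=t\}$.*

*Proof.* We first show that, for any ordering, the lexicographic maximum $z$ maximizes the sum over every prefix $A$. Let $z'$ be a maximizer of this sum that is closest to $z$ in $\ell_1$.

If $z'(A)>z(A)$, choose $u\in A$ with $z'_u>z_u$. Exchange gives $w$ with $z'_w<z_w$ such that $z'-e_u+e_w$ and $z+e_u-e_w$ lie in $P$. Since $z$ is lexicographically greatest, $w$ precedes $u$, so $w\in A$. Then $z'-e_u+e_w$ is a closer maximizer, a contradiction.

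Let $A_j=\{w_1,\dots,w_j\}$. The orderings $\sigma^{i-1}$ and $\sigma^i$ share the prefixes $A_j$ for $j<i$ and $A_j\cup\{v\}$ for $j\ge i$. So $z^{i-1}$ and $z^i$ have equal sums on these sets, and they differ by a multiple of $e_{w_i}-e_v$. The multiple is nonnegative because $z^i$ is greatest for $\sigma^i$. By exchange, every lattice point $z$ between them lies in $P$.

Such a point $z$ maximizes all the shared prefix sums over $P$. Within its slice $z_v$ is fixed, so there it maximizes every $z(A_j)$. It is therefore the $\sigma$-greatest point of its slice.

Finally, $z^0$ maximizes the $v$-coordinate over $P$, and $z^m$ minimizes it. This coordinate drops by one at each lattice step of the path. So the path meets each nonempty slice exactly once. ∎

**The table.** To compute $L(a,b)$, add $a$ and $b$ to every bag. Pass to a nice tree decomposition with empty leaf bags and root bag $\{a,b\}$, in which each edge is introduced exactly once [4].

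Consider a node with bag $W$. Let $U$ be the vertices forgotten in its subtree, and let $F$ be the edges introduced there. For each integer vector $y\in\prod_{u\in U}I_u$, put
$$P_y=\{z\in\mathbb Z^W:(y,z)\in Z(F)\}.$$
Each nonempty $P_y$ has constant coordinate sum and inherits the exchange property from $Z(F)$. For every ordering $\sigma$ of $W$, we store the polynomial
$$T_\sigma=\sum_{y:\,P_y\ne\emptyset}X^{\operatorname{lex}_\sigma(P_y)},\qquad X^z=\prod_{w\in W}X_w^{z_w}.$$

**The updates.** Write $T'$ and $T''$ for the tables of the children.

- *Leaf.* The table is the constant $1$.
- *Introduce a vertex $w$.* Each $P_y$ gains a zero coordinate, so $T_\sigma=T'_{\sigma\setminus w}$.
- *Introduce an edge $uw$ of capacity $c$.* The lattice segment from $ce_u$ to $ce_w$ is added to each $P_y$. So $T_\sigma=X_u^cT'_\sigma$, where $u$ is the endpoint that is earlier in $\sigma$.
- *Join.* Here $y=(y',y'')$ and $P_y=P_{y'}+P_{y''}$, so $T_\sigma=T'_\sigma T''_\sigma$.
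- *Forget $v$.* The new sets are the slices of the old sets at the values in $I_v$. For $\sigma=(w_1,\dots,w_m)$, form
$$T'_{\sigma^m}+\sum_{i=1}^m\frac{T'_{\sigma^{i-1}}-T'_{\sigma^i}}{1-X_{w_i}/X_v}.$$
The contribution of one $y$ to the $i$th fraction lists the lattice points from $z^{i-1}$ up to, but excluding, $z^i$. By Lemma A.1, the whole expression lists the $\sigma$-greatest point of each nonempty slice once. Keep the monomials whose $X_v$-exponent lies in $I_v$, and set $X_v=1$. The result is $T_\sigma$.

**The answer.** At the root, each nonempty $P_y$ is a lattice segment in direction $e_b-e_a$, possibly a single point. Let
$$Q=\frac{T_{(a,b)}-T_{(b,a)}}{1-X_b/X_a}.$$
The coefficient of $X^z$ in $Q+T_{(b,a)}$ counts the $y$ with $z\in P_y$. Summing over $z\in I_a\times I_b$ gives $|B|$.

The coefficient of $X^z$ in $Q$ counts the $y$ for which both $z$ and $z-e_a+e_b$ lie in $P_y$. Summing over the $z$ for which both points lie in $I_a\times I_b$ gives the numerator of $L(a,b)$.

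**Running time.** There are polynomially many nodes. Each stores at most $(k+3)!\,(S+1)^{k+3}$ coefficients of $O(n\log(S+1))$ bits.

Division by $1-X_w/X_v$ is a running sum along lines in direction $e_w-e_v$. At a join, every exponent of the product is at most $S$. We can therefore encode exponent vectors in base $S+1$ without carries and use fast univariate multiplication. Each update takes time nearly linear in the table size, up to polynomial factors. ∎

## B Proof of Theorem 4.1

We reduce satisfiability to evaluating a program that acts on polytopes. We then turn programs into signed networks, signed networks into capped networks, and state counts into liquidities. The steps are presented in reverse order.

### B.1 From Counting to Liquidity

**Lemma B.1.** *The number of states of a capped network can be computed with $(nS)^{O(1)}$ time and liquidity queries. Each query is on a capped network with a nonempty state set, whose graph is the original graph with one pendant unit edge added.*

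*Proof.* Assume $\kappa_v\le d(v)$ for all $v$. Test whether $B$ is empty by a maximum flow computation, and suppose it is not.

Let $B'$ be the state set after lowering $\kappa_v$ by one. Attach a new leaf $v'$ to $v$ by a unit edge, keeping the cap $\kappa_v$. There are $|B|$ states in which $v'$ holds the new unit and $|B'|$ in which $v$ holds it. The leaf can pay $v$ in exactly $|B'|$ states. Hence
$$L(v',v)=\frac{|B'|}{|B|+|B'|},$$
which determines $|B'|/|B|$.

For each vertex in turn, lower its cap for as long as this ratio is positive. At the end, every state has $x_v=\kappa_v$ for all $v$, so exactly one state remains. The product of the ratios used is the reciprocal of the original count. ∎

### B.2 Simulating Signs

In a *signed network*, each vertex $v$ has a weight function $\omega_v$ of one of three kinds.

- A *free* vertex has $\omega_v\equiv1$.
- A vertex *pinned at $\kappa$*, where $0\le\kappa\le d(v)$, has weight $1$ at score $\kappa$ and weight $0$ elsewhere.
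- A *switch* has $d(v)\ge1$ and a sign $\pm1$. Its weight is $1$ when it is *full* (score $d(v)$), its sign when it is *empty* (score $0$), and $0$ otherwise.

The *value* of the network is $\sum_{x\in Z(E)}\prod_v\omega_v(x_v)$.

**Lemma B.2.** *Let a signed network have $n$ vertices and weighted degrees at most $D$, and let $p>D$ be prime. By attaching a tree to each non-free vertex, we can build a capped network whose number of states is congruent to the value modulo $p$. It has at most $2pn$ vertices and weighted degrees at most $3D$. The width of a given path decomposition grows by at most $2$.*

*Proof.* Let $v$ be pinned at $\kappa$, or let it be a switch and put $\kappa=d(v)$. Attach a path $v=v_1,v_2,\dots,v_p$ whose edges have capacity $D$. Attach a leaf to each $v_i$ by an edge of capacity $c_i$, omitting the leaf if $c_i=0$. Give $v_1$ the cap $\kappa$ and every other $v_i$ the cap $D$. The leaves are unconstrained.

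We take $c_i=d(v)-1$ for $r$ of the indices and $c_i=D$ for the rest. Here $r=0$ for a pinned vertex, $r=1$ for a negative switch, and $r=p-1$ for a positive switch.

Let $x_v$ be the score that $v$ receives from its original edges. Let $v_i$ hold $\alpha_i$ units of its leaf edge and $\beta_i$ units of $v_iv_{i+1}$. Put $\beta_p=0$ and $\beta_0=\kappa-x_v$. The slack of $v_i$ below its cap is then
$$\gamma_i=\beta_{i-1}-\alpha_i-\beta_i,\qquad\text{so}\qquad\sum_{i=1}^p(\alpha_i+\gamma_i)=\kappa-x_v.$$
The scores on the attached tree, including $v$, correspond bijectively to the numbers $(\alpha_i,\gamma_i)$. In particular, they determine $x_v$.

Conversely, put $j=\kappa-x_v\le D$. Any integers $0\le\alpha_i\le c_i$ and $\gamma_i\ge0$ with total $j$ are realized by taking $\beta_i=\sum_{i'>i}(\alpha_{i'}+\gamma_{i'})\le D$. So the number of states over a given $x\in Z(E)$ is a product with one factor for each tree.

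This factor is $0$ if $j<0$. Otherwise it is the coefficient of $t^j$ in
$$(1-t)^{-2p}\prod_{i=1}^p(1-t^{c_i+1})\equiv(1-t^{d(v)})^r\pmod{p,\ t^{D+1}}.$$
Here we used $(1-t)^p\equiv1-t^p$ and $p>D$.

For a pinned vertex, the coefficient is $1$ at $j=0$ and $0$ elsewhere. For a switch we have $j\le d(v)$, and the coefficient is $1$ at $j=0$, $-r$ at $j=d(v)$, and $0$ in between. In each case it is congruent to $\omega_v(x_v)$.

For the width, repeat a bag containing $v$ while walking along the attached tree, adding at most two of its vertices at a time. ∎

### B.3 Programs

Fix an integer $q\ge2$ and put $C=3q-1$. A *program* has $K$ coordinates, called *wires*. It acts on a subset of the box $[0,C]^K$, starting from the single point $\mathbf 1=(1,\dots,1)$. There are two operations.

- $\mathsf{add}(a,j)$, for an integer $|j|\le q-1$, translates the set by $3je_a$.
- $\mathsf{line}(a,b,\lambda)$, for $a\ne b$ and an integer $1\le\lambda\le3q$, takes the Minkowski sum with the real segment $[0,\lambda]\,(e_b-e_a)$.

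After every operation, the set is intersected with the box.

A program is a sequence of *blocks*, each of at most six operations. A block is either mandatory, or optional with a sign $\pm1$. Each choice of optional blocks to execute produces a closed polytope, possibly empty. The *value* of the program is the sum, over all choices, of the number of lattice points in this polytope times the product of the signs of the chosen blocks.

**Lemma B.3.** *A program with $\ell$ blocks has the same value as a signed network with $O(K+\ell)$ vertices, weighted degrees at most $19q$, and a path decomposition of width at most $K+19$. Both the network and the decomposition can be built in polynomial time.*

*Proof.* Each wire becomes a path whose edges have capacity $C$. The *position* on an edge is the share held by its later endpoint. The first vertex is pinned at $C-1$, so the first position is $1$. The last vertex is free, and its score is the final position.

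Suppose an inner vertex of a wire is pinned at $C+c$ and holds $y$ units of edges outside the wire. Then the position changes by $y-c$ at that vertex.

Each block has two switches $s$ and $s'$, joined by a unit edge. The switch $s$ carries the sign of the block, and $s'$ is positive. In a score vector of nonzero weight, one of them is full and the other is empty. We call the block executed if $s$ is empty. For a mandatory block, we pin $s$ at $0$ instead.

Each operation appends vertices to the wires that it involves. We ignore $\mathsf{add}(a,0)$.

- For $\mathsf{add}(a,j)$ with $j>0$, append a vertex pinned at $C$, and join it to $s$ with capacity $3j$.
- For $\mathsf{add}(a,j)$ with $j<0$, append a vertex pinned at $C+3|j|$, and join it to $s'$ with capacity $3|j|$.
- For $\mathsf{line}(a,b,\lambda)$, append $u_a$, pinned at $C+\lambda$, to wire $a$. Append $u_b$, pinned at $C$, to wire $b$. Add a vertex pinned at $2\lambda$, and join it to $u_a$, $u_b$ and $s$. Also join $u_a$ to $s'$. These four edges have capacity $\lambda$.

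In the first two cases, the position changes by $3j$ if the block is executed and by $0$ otherwise.

In the third case, let $u_a$ and $u_b$ hold $\theta'$ and $\theta$ units of their edges to the added vertex. If the block is skipped, then $\theta+\theta'=0$ and neither position changes. If it is executed, then $\theta+\theta'=\lambda$. The positions on $a$ and $b$ then change by $-\theta$ and $\theta$, where $\theta\in[0,\lambda]$ is arbitrary. In all cases, the wire capacities enforce the box.

A score vector of nonzero weight is thus specified by a choice of blocks and a vector of final positions. The final positions of fractional configurations form exactly the polytope that the program produces. By integrality of flows, a fractional configuration with integer scores can be replaced by an integer configuration with the same scores. So the two values agree.

A switch has weighted degree at most $1+6\cdot3q\le19q$, and every other vertex has weighted degree at most $12q$. Each block creates at most $20$ vertices. Its bag consists of these vertices and the latest earlier vertex of each wire. The last vertices of the wires are then added one at a time. ∎

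### B.4 Storing an Ordering

We evaluate a program by tracking the signed sum $\Phi$ of the indicator functions of its polytopes. The value is $\sum_{x\in\mathbb Z^K}\Phi(x)$ for the final $\Phi$.

Translation and intersection with the box act linearly on $\Phi$. So does adding a segment. To see this, for a step function $\varphi$ on $\mathbb R$ with bounded support, define
$$\chi(\varphi)=\sum_\theta\bigl(\varphi(\theta)-\varphi(\theta^+)\bigr),$$
where $\varphi(\theta^+)$ is the right limit. This functional is linear. It equals $1$ on a nonempty closed interval and $0$ on a half-open interval. Put
$$(M_{\delta,\lambda}\Phi)(x)=\chi\bigl(\theta\mapsto\Phi(x-\theta\delta)\,1_{[0,\lambda]}(\theta)\bigr).$$
Then $M_{\delta,\lambda}$ is linear, and it sends the indicator of a closed polytope $P$ to that of $P+[0,\lambda]\delta$.

Let $z\in\mathbb Z^K$. Let $H$ be a set of arcs that forms vertex-disjoint directed paths on the wires, where an isolated wire counts as a path. Define the *cell*
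$$[z,H]=\Bigl\{3z+\mathbf 1+\sum_{(a,b)\in H}t_{ab}(e_b-e_a)\;:\;0<t_{ab}\le1\Bigr\}.$$
This is a half-open parallelepiped, and we identify it with its indicator function. Reading the coordinates along each path shows that it has exactly one lattice point, at which all $t_{ab}=1$.

On this cell, coordinate $a$ lies in $[3z_a,3z_a+2]$. So the cell is inside the box if $z\in\{0,\dots,q-1\}^K$, and it is disjoint from the box otherwise. We call $z_a$ the *counter* of wire $a$. The operation $\mathsf{add}(a,j)$ adds $j$ to this counter, and it deletes the cell if the counter leaves its range.

**Lemma B.4.** *Let $\Phi=[z,H]$ and $\delta=e_b-e_a$, with $a\ne b$.*

1. *If $H$ has a path from $a$ to $b$, then $M_{\delta,\lambda}\Phi$ is $\Phi$ translated by $\lambda\delta$.*
2. *If $H$ has a path from $b$ to $a$, then $M_{\delta,\lambda}\Phi=\Phi$.*
3. *If $a$ ends one path of $H$ and $b$ starts another, then $M_{\delta,1}\Phi-\Phi=[z,H\cup\{(a,b)\}]$.*

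*Proof.* Fix $x$, and let $J=\{\theta:x-\theta\delta\in[z,H]\}$.

In case 1, $\delta$ is the sum of the arc vectors along the path. Increasing $\theta$ decreases their coefficients $t$ at unit rate and leaves the other coefficients fixed. So $J$ is empty or has the form $[\theta_1,\theta_2)$. The set $J\cap[0,\lambda]$ is nonempty and closed if $\lambda\in J$, and it is empty or half-open otherwise. Hence $(M_{\delta,\lambda}\Phi)(x)=\Phi(x-\lambda\delta)$.

In case 2, $J$ is empty or has the form $(\theta_1,\theta_2]$. Now $J\cap[0,\lambda]$ is nonempty and closed if $0\in J$, and it is empty or half-open otherwise. Hence $(M_{\delta,\lambda}\Phi)(x)=\Phi(x)$.

In case 3, $\delta$ is outside the span of the arc vectors, so $J$ has at most one point. Thus $M_{\delta,1}\Phi$ is the indicator of $[z,H]+[0,1]\delta$. Subtracting $\Phi$ leaves $[z,H]+(0,1]\delta$. ∎

We now define three instructions and describe their action on a cell inside the box. One wire $f$, the *flag*, is never incident to an arc.

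**Testing a counter.** The instruction $\mathsf{equal}(a,i)$ is the sequence
$$\mathsf{add}(a,-i),\quad\mathsf{add}(a,q-1),\quad\mathsf{add}(a,i-q+1).$$
It preserves the cell if $z_a=i$ and deletes it otherwise.

**Testing the order.** The instruction $\mathsf{before}(a,b)$ is $\mathsf{line}(b,a,3q)$. Suppose $a$ and $b$ lie on the same path of $H$. If $a$ comes first, the cell is preserved, by Lemma B.4(2). Otherwise it is translated by $3q(e_a-e_b)$, by Lemma B.4(1). It then lies outside the box and is deleted.

**Adding an arc.** The instruction $\mathsf{link}(a,b)$ consists of two optional blocks:

- with sign $+1$: $\mathsf{add}(b,q-1)$, $\mathsf{add}(f,q-1)$, $\mathsf{line}(a,b,1)$;
- with sign $-1$: $\mathsf{add}(b,q-1)$, $\mathsf{add}(f,q-1)$.

We use it only when $z_b=0$ implies that $b$ has no incoming arc, and $z_f=0$ implies that $a$ has no outgoing arc.

Executing both blocks overflows the flag and contributes nothing. Executing exactly one contributes nothing unless $z_b=z_f=0$. In that case, the two choices together raise both counters to $q-1$ and apply $M_{e_b-e_a,1}$ minus the identity.

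If the arc $(a,b)$ would close a cycle, this gives zero, by Lemma B.4(2). Otherwise, by Lemma B.4(3), it gives the cell
$$[\,z+(q-1)(e_b+e_f),\;H\cup\{(a,b)\}\,].$$
So $\mathsf{link}(a,b)$ keeps the old cell, and it adds this new cell with coefficient $+1$ exactly when $z_b=z_f=0$ and no cycle is created.

### B.5 Encoding Satisfiability

**Proposition B.5.** *Let a CNF formula have $N$ variables and $\mu\ge1$ clauses. Let $q\ge2$ and $m\ge1$ be powers of two, and let $h\ge1$ be an integer with $(qm)^h\ge2^N$. Then satisfiability can be decided in time polynomial in $q,m,h,\mu$, using liquidity queries on capped networks with $S\le60q$ and given path decompositions of width at most $h+m+24$.*

*Proof.* Use $h$ data wires, reference wires $r_0,\dots,r_m$, and the flag. Thus $K=h+m+2$.

Assign at most $\log_2(qm)$ variables to each data wire, so that every variable is assigned once. For each data wire, fix a surjection from the pairs $(i,j)\in\{0,\dots,q-1\}\times\{1,\dots,m\}$ onto the truth assignments of its variables.

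The program has three phases. Outside the $\mathsf{link}$ instructions, all optional blocks are positive.

*Phase 1: choose an ordering.* For each wire $a\notin\{f,r_m\}$, perform one round. The round runs $\mathsf{link}(a,b)$ for every $b\notin\{f,r_0,a\}$, followed by a mandatory $\mathsf{add}(f,1-q)$.

During this phase, the counter of each wire $b\ne f$ is $q-1$ times its in-degree. During the links of the round for $a$, the flag counter is $q-1$ times the out-degree of $a$. So the conditions for using $\mathsf{link}$ hold. The mandatory block keeps exactly the cells in which $a$ received an outgoing arc, and it resets the flag.

At the end, $\Phi$ is a sum of cells, one for each directed Hamiltonian path from $r_0$ to $r_m$ on the non-flag wires. Every data counter equals $q-1$.

*Phase 2: choose the counters.* For each data wire $a$, run $q-1$ optional blocks $\mathsf{add}(a,-1)$. Then run a mandatory $\mathsf{before}(r_{j-1},r_j)$ for each $j=1,\dots,m$.

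In each surviving cell, a data wire has a counter $i$ and lies between $r_{j-1}$ and $r_j$ for exactly one $j$. These pairs $(i,j)$ encode a truth assignment of the formula. Every truth assignment is encoded by some cell.

*Phase 3: check the clauses.* For each clause, do the following. For every data wire $a$ and every pair $(i,j)$ whose assignment makes a literal of the clause true, run the optional block
$$\mathsf{equal}(a,i),\quad\mathsf{before}(r_{j-1},a),\quad\mathsf{before}(a,r_j),\quad\mathsf{add}(f,q-1).$$
This block has six operations. Then run a mandatory $\mathsf{add}(f,1-q)$.

A cell passes the clause only if exactly one of these optional blocks is executed successfully, and it is then unchanged. So its coefficient is multiplied by the number of data wires whose assignment satisfies the clause.

The final $\Phi$ is a nonnegative integer combination of cells, each with one lattice point. Hence the value is positive if and only if the formula is satisfiable.

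The program has $\ell=O(K^2+\mu hqm)$ blocks. Each $\mathsf{link}$ instruction, and each other block, at most doubles the number of cells counted with multiplicity. So the value is at most $2^\ell$. It is therefore zero if and only if it vanishes modulo each of the first $\ell+1$ primes above $19q$. These primes are polynomially bounded in $q+\ell$.

For each prime, apply Lemma B.3, then Lemma B.2 with $D=19q$, and then Lemma B.1. The queries have $S\le57q+1\le60q$. Their width is at most $K+19+2+1=h+m+24$. ∎

### B.6 Choosing the Parameters

We may assume $\varepsilon<1$.

For part 1, let $m$ be a power of two of order $N/\log^2N$. Let $q$ be the largest power of two that is at most $2m^\alpha$. Put $h=\lceil N/\log_2(qm)\rceil$ and $k=h+m+24$. Then
$$k=(1+o(1))\frac{N}{(1+\alpha)\log_2N},\qquad S\le60q\le120k^\alpha.$$
The number and size of the queries are polynomial in $N$ and $\mu$. An algorithm as in part 1 would therefore decide CNF satisfiability in time
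$$2^{(1-\varepsilon/(1+\alpha)+o(1))N}\mu^{O(1)},$$
which contradicts SETH.

With $\alpha=0$, an algorithm running in time $2^{o(k\log k)}n^{O(1)}$ would decide 3-SAT in time $2^{o(N)}$. This contradicts ETH.

For part 2, take $m=1$, a constant $h$, $q=2^{\lceil N/h\rceil}$ and $k=h+25$. The total time is
$$O_h\bigl(q^{(1-\varepsilon)(h+25)+c}\,\mu^c\bigr),$$
where $c$ does not depend on $h$. For large enough $h$, this is $O(2^{(1-\varepsilon/2)N}\mu^c)$, which again contradicts SETH. ∎

## C Proof of Theorem 4.3

*Upper bound.* Form the table of Appendix A for each part, using the boundary as the bag. It has at most $k!\,(S+1)^k$ coefficients. The number of states of the glued network is obtained by one join and $k$ forget steps. For a fixed right part, this number is linear in the table of the left part.

*Lower bound.* Let $q=\lfloor S/60\rfloor\ge2$, and use $k$ wires and a flag. For each ordering $\sigma$ of the $k$ wires and each $z\in\{0,\dots,q-1\}^k$, we define two programs.

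The *writer* runs $\mathsf{link}(a,b)$ followed by a mandatory $\mathsf{add}(f,1-q)$ for each consecutive pair $(a,b)$ of $\sigma$. It then sets the counters to $z$ by mandatory additions. Its output is a single cell, with path $\sigma$ and counters $z$.

The *reader* runs a mandatory $\mathsf{before}(a,b)$ for each consecutive pair of $\sigma$, and a mandatory $\mathsf{equal}(a,z_a)$ for each of the $k$ wires. It does not use the flag.

The writer for $(\sigma,z)$ followed by the reader for $(\sigma',z')$ has value $1$ if $(\sigma,z)=(\sigma',z')$, and value $0$ otherwise.

Build the signed network for this program by Lemma B.3. Between the writer and the reader, insert a vertex pinned at $C$ on each of the $k$ wires. This changes no position. These $k$ vertices separate a left part that depends only on the writer from a right part that depends only on the reader.

Now apply Lemma B.2 with $D=19q$ and one fixed prime $p>D$. Assign the boundary caps, and the trees attached to the boundary, to the right part. All weighted degrees are at most $57q\le S$.

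The resulting submatrix of state counts has order $k!\,q^k$ and is congruent to the identity modulo $p$. Its determinant is therefore nonzero. ∎

## D Proof of Theorem 4.4

In nondeterministic constraint logic [10], one orients a cubic graph with two types of vertices. An OR vertex needs at least one incoming edge. An AND vertex has one heavy edge and two light edges, and it needs either its heavy edge or both light edges to be incoming. A move reverses one edge and must preserve these conditions.

Given a legal orientation and a target edge, the problem is to decide whether some sequence of moves reverses the target. Van der Zanden [19] proved that this is PSPACE-complete even when the bandwidth of the graph is bounded by an absolute constant.

Suppose the graph has $m$ edges. Replace each edge by two agents, one for each end, joined by a unit edge. The unit is held by the agent at the tail. For an OR vertex, require its three agents to have total score at most $2$. For an AND vertex, require the agent of the heavy edge and the agent of each light edge to have total score at most $1$. The network is a matching, so the allowed payments are exactly the legal moves.

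Let $t$ be the agent who initially holds the unit of the target edge. Add $m+1$ further unit edges $a_ib_i$, with each unit initially held by $a_i$. Require each group $\{t,b_i\}$ to have total score at most $1$.

The constraint graph has bounded treewidth. To see this, replace each vertex in a path decomposition of the original graph by its three agents. The new agents only add pendant paths at $t$.

If the target cannot be reversed, then $t$ always has score $1$, and $L(a_1,b_1)=0$.

Otherwise, each reachable orientation with the target reversed extends to $2^{m+1}$ reachable states. There are at most $2^m$ other reachable states. So the target is reversed in at least $2/3$ of all reachable states. In half of those, $a_1$ can pay $b_1$. Hence $L(a_1,b_1)\ge1/3$. ∎
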